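# Computing with Mass-Action Liapunov Systems: Dissipation and Turing Time Are Polynomially Equivalent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We characterize the computational power of deterministic mass-action kinetics in thermodynamic terms. Consider a network of reversible reactions with constant rate coefficients and positive concentrations. Its *dissipation* $D$ is the entropy it produces, counted at each instant per molecule of the scarcest species. We prove that its trajectory up to time $T$ can be computed to $p$ bits in time polynomial in $D$, $p$, and the length of its description. The rate constants, the initial concentrations, and $T$ are written in binary. Thus neither exponentially fast reactions nor exponentially long waiting can substitute for dissipation. We also prove that doubling or halving any concentration has a minimum cost that depends only on the number of species and the order of the reactions.

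Conversely, every language in P is decided with polynomial dissipation by a single closed network in detailed balance, although the free energy of such a network is a Liapunov function. The network can be chosen to have reactions of large constant order and a polynomial stock of fuel, or reactions of order three and an exponential stock.

In terms of discrete complexity classes, uniformly generated networks decide exactly P with polynomial dissipation, and exactly EXP with exponential dissipation.

## 1. INTRODUCTION

A basic difficulty in the theory of continuous-time computation is deciding what to count. Elapsed time can be changed at will by rescaling the vector field. For a system with a Liapunov function there is an invariant candidate: the amount by which this function decreases. In discrete time the idea works well, since binary Hopfield nets with polynomially bounded weights, and hence polynomially bounded energy, compute exactly P/poly [13]. In continuous time, however, energy can be spent in arbitrarily small portions, and it is unclear why it should limit anything.

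Šíma and Orponen [17] showed that the mere existence of a Liapunov function does not prevent terminating computation: continuous-time symmetric Hopfield nets of polynomial size simulate polynomial space. They asked for complexity measures natural to continuous time, for upper bounds on the power of continuous-time systems, and for a single universal system of fixed size.

In this paper, we answer these three questions for another classical family of Liapunov systems, the closed chemical reaction networks with mass-action kinetics [10]. (We make no claim about Hopfield nets themselves.) Here the Liapunov function is the physical free energy. We show that its decrease, measured per molecule of the scarcest species, is polynomially equivalent to Turing machine time. The main result is the upper bound. It holds for all reversible networks, including open ones driven by external reservoirs, when entropy production takes the place of the decrease in free energy.

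The theory of reversible computation suggests the opposite conclusion. Bennett's Brownian computers [1] dissipate arbitrarily little per step if they are run slowly enough. Thachuk and Condon [19] solve PSPACE-complete problems by energy-efficient reaction systems of polynomial size, in which certain molecules are present in single copies. Our result shows that the deterministic rate equations admit no such economy unless P = PSPACE.

A key observation is that the entropy production rate sets the time scale of all nonlinear behavior. From any state, the solution continues holomorphically into a sector of complex time whose radius is inversely proportional to this rate, *whatever the rate constants are*. Fast reactions near equilibrium make the equations stiff, but cause no singularities in the sector. A trajectory is therefore covered by few sectors, and each sector can be crossed in polynomially many high-order steps.

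The closest upper bound known to us is that of Pouly and Graça [14] for polynomial differential equations. It underlies the characterization of P by trajectory length due to Bournez, Graça, and Pouly [3]. That bound is polynomial in a quantity at least as large as $T$ times the largest coefficient, so it can be exponential for our inputs even when $D<1$. Thermodynamic speed limits for reaction networks [20] give lower bounds on entropy production that weaken as the duration grows, while the cost of oscillations studied in [5] concerns their accuracy under noise. Closest in spirit is the work of Condon, Kirkpatrick, and Maňuch [7], who show that long computations in certain discrete reaction systems break down when many copies share a vessel.

A related line of study concerns what mass-action kinetics can compute. Fages et al. [8] proved Turing completeness using irreversible reactions, and reversible analog computation is studied in [2]. Our converse builds on [3] and on three known devices: encoding by differences of concentrations [8], fuel species [18], and compactification of polynomial flows [6]. The additional point is to make all reverse reactions, and the depletion of the fuel, affect only the amplitude and speed of the simulation.

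After the definitions in Section 2, Section 3 states the results and describes the simulations in both directions. These are verified in Section 4. Section 5 gives two examples, and Section 6 lists open problems.

## 2. PRELIMINARIES

A *network* on $d$ species is a finite list of reversible reactions $\alpha_r\rightleftharpoons\beta_r$, where $\alpha_r,\beta_r\in\mathbf N^d$, with rate constants $k_r^+,k_r^->0$. Its *order* $\kappa\ge1$ is the largest number of molecules on one side of a reaction. For concentrations $x\in\mathbf R_{>0}^d$ put
$$J_r^+=k_r^+x^{\alpha_r},\qquad J_r^-=k_r^-x^{\beta_r},\qquad J_r=J_r^+-J_r^-,\qquad \nu_r=\beta_r-\alpha_r .$$
A *trajectory* is a positive solution of the mass-action equations
$$\dot x=f(x)=\sum_r\nu_rJ_r. \tag{1}$$
The *affinity* of reaction $r$ is $A_r=\ln(J_r^+/J_r^-)$. As in [12], we write
$$J_r=M_rA_r,\qquad M_r=\int_0^1(J_r^+)^\theta(J_r^-)^{1-\theta}\,d\theta\le\frac{J_r^++J_r^-}{2}. \tag{2}$$
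The *entropy production rate* per unit volume [15] is
$$\sigma=\sum_rJ_rA_r=\sum_rM_rA_r^2 .$$
With $\mu=\min_ix_i$ and $s=\sigma/\mu$, we define the *dissipation* along a trajectory as
$$D(t_1,t_2)=\int_{t_1}^{t_2}s\,dt. \tag{3}$$

This number is independent of the units of time and volume. Some normalization is necessary, because diluting a system and adjusting its rate constants reproduces the same trajectory, up to scale, with arbitrarily small $\int\sigma\,dt$. In any vessel large enough to hold at least one molecule of each species at all times, the total entropy given by the rate equations is at least $D$ times Boltzmann's constant.

A network is *closed* if it conserves a linear form with positive coefficients and has a state $x^*>0$ of *detailed balance*, where all $J_r$ vanish. Then the *free energy*
$$E(x)=\sum_i\Big(x_i\ln\frac{x_i}{x_i^*}-x_i+x_i^*\Big)\ge0$$
is a Liapunov function, with $dE/dt=-\sigma$. Hence
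$$D(0,T)\le\frac{E(x(0))-E(x(T))}{\min_{t\le T}\mu(t)}. \tag{4}$$
In particular, a network is closed if each reaction preserves the number of molecules and has $k_r^+=k_r^-$. In that case we take $x^*=(1,\dots,1)$.

An *experiment* consists of a network, a positive initial state, and a time $T>0$ up to which the trajectory exists. All its numbers are rationals written in binary, and each side of a reaction is written as a list of molecules. We denote the total length by $\ell$, so that $d,\kappa\le\ell$. The experiment answers *yes with gap* $\gamma$ if $x_1(T)-x_2(T)\ge\gamma$, and *no with gap* $\gamma$ if $x_1(T)-x_2(T)\le-\gamma$. Throughout, $|\cdot|$ is the Euclidean norm.

We use the following form of the main theorem of [3]. A binary word $w$ of length $n$ is encoded by $n$ and by $\psi(w)=\sum_iw_ik_0^{-i}$, for a suitable fixed integer base $k_0$.

**FACT [3].** *For every $L\in\mathrm P$ there are polynomial maps $G,G_0$ with rational coefficients, and a polynomial $\pi\ge1$ with natural coefficients, with the following property. The solution of $dy/d\theta=G(y)$, $y(0)=G_0(\psi(w),n)$, exists for all $\theta\ge0$. There is a $\theta^*\le\pi(n)$ such that $|y|\le\pi(n)$ on $[0,\theta^*]$, and for all $\theta\ge\theta^*$ we have $y_1\ge1$ if $w\in L$ and $y_1\le-1$ if $w\notin L$.*

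In the formulation of [3], $\theta^*$ is the time at which the length of the solution curve reaches its polynomial bound.

## 3. THE SIMULATIONS

The first two theorems apply to all networks, closed or not.

**THEOREM 1.** *There is an algorithm that, given an experiment of length $\ell$ and a positive integer $p$, computes a piecewise polynomial function within $2^{-p}$ of the trajectory on $[0,T]$. It runs in time polynomial in $\ell$, $p$, and $D(0,T)$, and needs no prior bound on $D(0,T)$.*

**THEOREM 2.** *For every trajectory of a network of order $\kappa$ on $d$ species, every species $i$, and all $t_1\le t_2$,*
$$\Big|\ln\frac{x_i(t_2)}{x_i(t_1)}\Big|\le\frac1{50}+2\cdot10^4\,\kappa\sqrt d\;D(t_1,t_2).$$

Thus every doubling or halving of a concentration dissipates at least $1/(3\cdot10^4\kappa\sqrt d)$, however slowly it occurs. A clock of polynomial size with exponentially many full pulses, like that of [17], would need exponential dissipation.

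**THEOREM 3.** *Let $L\in\mathrm P$.*

1. *There are a single closed network and a single time $T$ that answer whether $w\in L$, with inverse polynomial gap, from initial concentrations given by fixed rational functions of $\psi(w)$ and $n$. The dissipation, the total concentration, and the initial free energy are polynomial in $n$.*
2. *Polynomial dissipation and inverse polynomial gap are also achieved by a single closed network of order three, if $T$ may depend on $n$ and one initial concentration may be $2^{\mathrm{poly}(n)}$.*

Applied to a padded universal language, part 1 gives one Liapunov system that carries out every terminating Turing computation when supplied with polynomially much fuel.

**COROLLARY.** *Let $R(n)\ge n+2$ be an integer function computable in time $R^{O(1)}$. The following are equivalent for a language $L$.*

*(a) $L$ is decided by a Turing machine in time $R^{O(1)}$.*

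*(b) An algorithm with running time $R^{O(1)}$ maps each $w$ to an experiment of dissipation $R^{O(1)}$ that answers whether $w\in L$ with gap $2^{-R^{O(1)}}$.*

*(c) A single closed network answers whether $w\in L$ at a fixed time, with dissipation $R^{O(1)}$ and gap $R^{-O(1)}$, from initial concentrations that are fixed rational functions of $\psi(w1)$ and $R(n)$.*

PROOF. Clearly (c) implies (b), and (b) implies (a) by Theorem 1. Suppose a machine decides $L$ in time $R^c$. The words $w10^j$ such that it accepts $w$ within $(n+1+j)^c$ steps form a language in P. Apply Theorem 3.1 to this language and to the padded word of length $R(n)$. Trailing zeros do not change $\psi$, so (c) follows. $\square$

In particular, experiments generated in polynomial time decide exactly P with polynomial dissipation, and exactly EXP with dissipation $2^{\mathrm{poly}(n)}$. By the time hierarchy theorem, EXP-complete languages unconditionally require superpolynomial dissipation.

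We now describe the two simulations.

**From networks to Turing machines.** Put
$$\varepsilon=\frac1{50\kappa\sqrt d},\qquad\lambda=\frac{400}{\varepsilon^2}=10^6\kappa^2d. \tag{5}$$
The algorithm of Theorem 1 divides $[0,T]$ into *stages*. At the start $t_0$ of a stage it computes a rational $\tilde s$ with
$$s(t_0)<\tilde s\le s(t_0)+\frac1{8\lambda T}.$$
The length $H$ of the stage is the smaller of $T-t_0$ and the largest integer power of two not exceeding $1/(2\lambda\tilde s)$. If the stage is not the last, then $T>H>1/(4\lambda\tilde s)$, which gives $s(t_0)>\tilde s/2$. Therefore
$$Hs(t_0)\le\frac1{2\lambda}\ \text{ for all stages},\qquad Hs(t_0)>\frac1{8\lambda}\ \text{ for all but the last}. \tag{6}$$

A stage is crossed on a geometric mesh, as in $hp$-methods for parabolic equations [16]. The first *step* has length $h_0=H/(2K^2)$, where $K$ is a large power of two specified later. Then each interval $[t_0+h,t_0+2h]$, for $h=h_0,2h_0,\dots,H/2$, is crossed in four equal steps.

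Within a step, Taylor extrapolation gives a rough approximation. Because the system is stiff, it retains only a small fraction of the correct digits. A least-squares Newton iteration then recovers all but $O(\log K)$ of them (Lemma 5). Thus the losses in precision add up over the steps, instead of compounding.

**From Turing machines to closed networks.** Take $G$ from the Fact, of dimension $d_0$ and degree at most $\kappa_0$, where $\kappa_0\ge1$. For $\xi=(\xi_0,\dots,\xi_{d_0})$ define a homogeneous polynomial field by
$$\hat G_0=0,\qquad\hat G_i(\xi)=\xi_0^{\kappa_0+1}\,G_i(\xi_1/\xi_0,\dots,\xi_{d_0}/\xi_0)\quad(i\ge1).$$
Choose a rational $\eta>0$ such that $\eta|\hat G(\xi)|\le|\xi|/4$ on the cube $[-1,1]^{d_0+1}$, and put
$$P(\xi)=2\xi+\eta\hat G(\xi),\qquad Q(\xi)=1+16|\xi|^2,\qquad U_i^\pm=\frac{Q\pm P_i}{2}.$$
Since $Q\ge\max(1,8|\xi|)$ and $|P|\le9|\xi|/4$, each $U_i^\pm$ is strictly positive on the cube. Hence it can be written as a polynomial with positive rational coefficients in the quantities $x_j^\pm=(1\pm\xi_j)/2$. Indeed, its coefficients in the tensor Bernstein basis of degree $N$ approach its values at the grid points uniformly as $N\to\infty$.

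The species of the network are $X_i^+,X_i^-$ for $0\le i\le d_0$, a fuel $F$, and a waste product $W$. For each term $kx^C$ of $U_i^\pm$, where $C$ is a multiset of species $X_j^\pm$, we include the reaction
$$C+F+X_i^\mp\;\rightleftharpoons\;C+W+X_i^\pm \tag{7}$$
with both rate constants equal to $k$. This network is closed. It conserves $\Phi=x_F+x_W$ and each sum $x_i^++x_i^-$, and we set the latter sums to 1. By (1),
$$\dot x_i^+=U_i^+(x_Fx_i^--x_Wx_i^+)-U_i^-(x_Fx_i^+-x_Wx_i^-).$$
In terms of $\xi_i=x_i^+-x_i^-$, $\tau=\Phi t$, and $a=(x_F-x_W)/\Phi$, this reads
$$\frac{d\xi}{d\tau}=aP(\xi)-Q(\xi)\xi=(2a-Q)\,\xi+a\eta\,\hat G(\xi). \tag{8}$$
The first term on the right is radial, so it cancels from the ratios $\xi_i/\xi_0$. These ratios follow the orbit of $G$ *exactly*, however the fuel level changes.

Writing $\pi=\pi(n)$, we choose
$$\xi(0)=\frac{(1,y(0))}{16\pi},\qquad\tau^*=\lceil2/\eta\rceil\,\pi\,(32\pi^2)^{\kappa_0}. \tag{9}$$
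The answer is read from $X_1^+$ and $X_1^-$ at $\tau=\tau^*$.

## 4. FORMAL VERIFICATION

Lemma 1 gives two estimates in real time. Lemma 2 is a linear estimate that is uniform in the stiffness. It yields the sector of holomorphy (Lemma 3) and the cost of a displacement (Lemma 4). Lemma 5 analyzes one step of the algorithm, and Lemma 6 analyzes equation (8).

The negative term in the first part of the next proof is the one in the evolution criterion of Glansdorff and Prigogine [9].

**LEMMA 1.** *The following hold along any trajectory.*

1. *For $t_1\le t_2$, we have $\sigma(t_2)\le\sigma(t_1)\exp(\kappa^2D(t_1,t_2)/8)$.*
2. *If $\dot q=f'(x)q$, then $V=\sum_iq_i^2/x_i$ satisfies $\dot V\le(\kappa^2s/2+\max_i|\dot x_i/x_i|)\,V$.*

PROOF. 1. Let $u_i=\dot x_i/x_i$ and $I=\sum_ix_iu_i^2=\sum_rJ_r\,\nu_r\cdot u$. We have $\dot A_r=-\nu_r\cdot u$. By (2),
$$|\dot M_r|\le\kappa M_r\max_i|u_i|\le\kappa M_r\sqrt{I/\mu}.$$
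Differentiating $\sigma=\sum_rM_rA_r^2$ and maximizing over $I$ gives
$$\dot\sigma\le-2I+\kappa\sigma\sqrt{I/\mu}\le\frac{\kappa^2\sigma^2}{8\mu}=\frac{\kappa^2}8\,s\,\sigma .$$
Gronwall's inequality proves the claim.

2\. Put $\omega_i=q_i/x_i$ and $S_r=(J_r^++J_r^-)/2$. Since $\dot q=\sum_r\nu_r(J_r^+\alpha_r\cdot\omega-J_r^-\beta_r\cdot\omega)$,
$$\dot V=\sum_r\Big[-2S_r(\nu_r\cdot\omega)^2+J_r(\nu_r\cdot\omega)\big((\alpha_r+\beta_r)\cdot\omega\big)\Big]-\sum_i\dot x_i\omega_i^2 .$$
Each bracket is at most $J_r^2((\alpha_r+\beta_r)\cdot\omega)^2/(8S_r)$. By (2), $J_r^2/S_r\le J_rA_r$. Also $((\alpha_r+\beta_r)\cdot\omega)^2\le4\kappa^2V/\mu$. So the first sum is at most $\kappa^2sV/2$, and the last is at most $V\max_i|u_i|$ in absolute value. $\square$

These arguments rely on positivity, which is lost in complex time. There we use instead a norm with half a time derivative, an idea from the theory of parabolic equations [11]. Extend functions on $[0,h]$ by zero to negative arguments, and let $\|\cdot\|_2$ be the $L^2$ norm on $(-\infty,h]$. Define
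$$\Delta_\tau v(t)=v(t)-v(t-\tau),\qquad[v]=\sup_{\tau>0}\frac{\|\Delta_\tau v\|_2}{\sqrt\tau},\qquad\|v\|_*=\sup|v|+[v].$$
These quantities are finite if $v$ is $C^1$ and $v(0)=0$.

**LEMMA 2.** *Let $B$ be any real matrix with $d$ columns, and let $|\zeta|=1$, $\mathrm{Re}\,\zeta\ge1/2$. Let $v,\rho:[0,h]\to\mathbf C^d$ be $C^1$ with $v(0)=\rho(0)=0$, let $\varphi$ be continuous, and suppose that*
$$\dot v+\zeta B^{\mathsf T}Bv=\zeta B^{\mathsf T}\varphi-\dot\rho. \tag{10}$$
*Then*
$$\|v\|_*+\|Bv\|_2\le7\|\varphi\|_2+6\sqrt d\,\|\rho\|_* .$$

PROOF. The singular value decomposition of $B$ preserves all the norms. It splits (10) into $d$ scalar equations
$$\dot v_j+zv_j=\zeta b\varphi_j-\dot\rho_j,$$
where $b=b_j\ge0$ and $z=\zeta b^2$. If $b=0$, then $v_j=-\rho_j$. Otherwise $v_j=\chi*\varphi_j-\tilde\rho_j$, where
$$\chi(t)=\zeta be^{-zt}\,\mathbf 1_{t\ge0},\qquad\tilde\rho_j=\rho_j-(ze^{-zt}\mathbf 1_{t\ge0})*\rho_j=\int_0^\infty ze^{-z\tau}\Delta_\tau\rho_j\,d\tau .$$

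Since $\mathrm{Re}\,z\ge b^2/2$, the kernel $\chi$ has $L^2(\mathbf R)$ norm at most 1, $L^1(\mathbf R)$ norm at most $2/b$, and total variation at most $3b$. Hence the $L^1(\mathbf R)$ norm of $\Delta_\tau\chi$ is at most $\min(4/b,3b\tau)\le\sqrt{12\tau}$. Young's inequality gives
$$\sup|\chi*\varphi_j|\le\|\varphi_j\|_2,\qquad[\chi*\varphi_j]\le\sqrt{12}\,\|\varphi_j\|_2,\qquad b\|\chi*\varphi_j\|_2\le2\|\varphi_j\|_2 .$$
After summing squares over $j$, these terms contribute at most $7\|\varphi\|_2$.

The kernel $ze^{-zt}\mathbf 1_{t\ge0}$ has $L^1$ norm at most 2. So the first formula for $\tilde\rho_j$ gives $\sup|\tilde\rho_j|\le3\sup|\rho|$ and $[\tilde\rho_j]\le3[\rho]$. The second gives
$$b\|\tilde\rho_j\|_2\le[\rho]\int_0^\infty b^3e^{-b^2\tau/2}\sqrt\tau\,d\tau\le3[\rho].$$
These three bounds also hold when $b=0$ and $\tilde\rho_j=\rho_j$. After summing squares over $j$, they contribute at most $6\sqrt d\,\|\rho\|_*$. $\square$

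We now put the rate equations into the form (10). Fix a state $x^0>0$ at time 0, and mark values at this state by a superscript 0. Substitute
$$x_i=x_i^0e^{\omega_i},\qquad\omega_i=\frac{v_i}{\sqrt{x_i^0}},\qquad\rho_i=\sqrt{x_i^0}\,(e^{\omega_i}-1-\omega_i).$$
Then $A_r=A_r^0-\nu_r\cdot\omega$. By (2), the ratio $m_r=M_r/M_r^0$ is an average, with positive weights, of the functions $\exp((\theta\alpha_r+(1-\theta)\beta_r)\cdot\omega)$ over $\theta\in[0,1]$. These formulas define entire functions of $v$, and the identity $J_r=M_rA_r$ persists. Let $m=\mathrm{diag}(m_r)$, and put
$$B_{ri}=\nu_{ri}\sqrt{M_r^0/x_i^0},\qquad g_r=\sqrt{M_r^0}\,A_r .$$
Then $g=g^0-Bv$ and $|g^0|^2=\sigma^0$.

Along the complex ray $\zeta t$, $t\ge0$, equation (1) becomes $\dot v+\dot\rho=\zeta B^{\mathsf T}mg$. This is (10) with
$$\varphi=g^0+(m-1)g=mg^0-(m-1)Bv. \tag{11}$$

Suppose that $|v|\le\varepsilon\sqrt{\mu^0}$ on $[0,h]$. In this ball all $|\omega_i|\le\varepsilon$. So the map $v\mapsto\rho$ is $2\varepsilon$-Lipschitz, and $|m_r-1|\le e^{\kappa\varepsilon}-1$. By (5),
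$$|m_r-1|\le\frac1{25},\qquad6\sqrt d\,\|\rho\|_*\le0.24\,\|v\|_* . \tag{12}$$

**LEMMA 3.** *The solution starting at $x^0$ extends holomorphically to the sector*
$$\{t\ne0:\ |\arg t|<60^\circ,\ \ |t|\,s^0<1/\lambda\},$$
*and $|\ln(x_i(t)/x_i^0)|\le\varepsilon$ there for all $i$.*

PROOF. Fix a ray in the sector. Let $hs^0<1/\lambda$, and suppose that the solution along the ray exists and satisfies $|v|\le\varepsilon\sqrt{\mu^0}$ on $[0,h]$. Lemma 2, (11), and (12) give
$$\|v\|_*+\|Bv\|_2\le7.28\sqrt{h\sigma^0}+0.28\,\|Bv\|_2+0.24\,\|v\|_* .$$
Therefore
$$\sup|v|\le11\sqrt{h\sigma^0}\le11\sqrt{\mu^0/\lambda}=\tfrac{11}{20}\,\varepsilon\sqrt{\mu^0}.$$
So $v$ cannot reach the boundary of the ball, and it exists along the whole ray within the sector.

The equation for $v$ has an entire right-hand side. Its solution at complex time $t$ is the solution at time 1 of the same equation with the right-hand side multiplied by $t$. Holomorphic dependence on this parameter completes the proof. $\square$

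**LEMMA 4.** *If, in real time, $|v|$ first reaches $\varepsilon\sqrt{\mu^0}$ at time $h$, then $D(0,h)\ge1/\lambda$.*

PROOF. Take $\zeta=1$. Write $v=v^L+v^N$, where $v^L$ solves (10) with $\varphi=g^0$, $\rho=0$, and $v^L(0)=0$. Then $v^N$ solves (10) with $\varphi=(m-1)g$ and the original $\rho$. By Lemma 2 and (12),
$$\|v^N\|_*+\|Bv^N\|_2\le0.28\,\|g\|_2+0.24\,\|v\|_* . \tag{13}$$

In singular coordinates, $v^L_j=0$ if $b=0$. Otherwise
$$v_j^L=\frac{g_j^0}{b}\big(1-e^{-b^2t}\big),\qquad(g^0-Bv^L)_j=g_j^0e^{-b^2t}.$$
Since $(1-e^{-b^2h})^2\le1-e^{-2b^2h}$, we get $|v^L(h)|^2\le2\|g^0-Bv^L\|_2^2$. Each $v_j^L$ is monotone, so $\|\Delta_\tau v_j^L\|_2^2\le\tau\,v_j^L(h)^2$. Thus
$$\|v^L\|_*\le2|v^L(h)|\le3\|g^0-Bv^L\|_2\le3\|g\|_2+3\|Bv^N\|_2 .$$
Together with (13), this gives $\|v\|_*\le3.84\,\|g\|_2+0.72\,\|v\|_*$. Hence
$$\varepsilon\sqrt{\mu^0}\le\|v\|_*\le14\|g\|_2 .$$
Finally, $\sigma=\sum_rm_rg_r^2\ge\frac{24}{25}|g|^2$ and $\mu\le e^{1/50}\mu^0$ on $[0,h]$. So
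$$D(0,h)\ge\frac{24}{25}\,e^{-1/50}\,\frac{\varepsilon^2}{196}\ge\frac1\lambda.\qquad\square$$

PROOF OF THEOREM 2. Start with $x^0=x(t_1)$. Cut the interval whenever $|v|$ reaches $\varepsilon\sqrt{\mu^0}$, and take the current state as the new $x^0$. By Lemma 4 there are at most $\lambda D(t_1,t_2)+1$ pieces. On each, $\ln x_i$ changes by at most $\varepsilon$. Now use (5). $\square$

**LEMMA 5.** *There is an absolute constant $c$ with the following property. Let $x$ be a trajectory on $[t_1,t_1+h]$, where $h$ is rational, $h\le K$, and $K\ge2$ is an integer. Assume:*

*(i) $x$ extends holomorphically to the disc $|t-t_1|<2h$ with $|x|\le K$, and $\|f'\|,\|f''\|\le K$ at all complex points within distance 1 of its values;*

*(ii) between any earlier and later time in the interval, solutions of $\dot q=f'(x)q$ grow in norm by a factor of at most $K$.*

*Let $\delta=2^{-p_0}$, with $p_0\ge c\log^2K$ an integer. From a rational $\hat x$ within $\delta$ of $x(t_1)$, one can compute a polynomial within $31K^4\delta$ of $x$ on the interval. The time needed is polynomial in $p_0$ and the lengths of the network, $h$, and $\hat x$.*

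PROOF. Rescale the interval to $[0,1]$. This multiplies $f$ by $h$, so we rename $K^2$ as $K$ and aim for the error $31K^2\delta$. By Cauchy's estimate, the Taylor polynomial $x^{[N]}$ of $x$ of degree $N$ satisfies, on $[0,1]$,
$$|x-x^{[N]}|\le K2^{-N},\qquad|\dot x-\dot x^{[N]}|\le K(N+2)2^{-N}. \tag{14}$$

*Prediction.* Let $\tilde x$ be the solution starting at $\hat x$. Gronwall's inequality along rays gives $|\tilde x-x|\le3\delta$ on the disc $|t|\le1/K$. Hence the $j$th Taylor coefficients of $\tilde x$ and $x$ differ by at most $3\delta K^j$.

Let $y$ be the Taylor polynomial of $\tilde x$ of degree $N_0=\lceil\log_2(24K^3)\rceil$. If $c$ is large enough, then on $[0,1]$,
$$|y-x|\le K2^{-N_0}+6\delta K^{N_0}\le\frac1{12K^2}.$$
The usual power series recursion computes $y$ exactly. The numbers involved have polynomial length, because the $j$th derivative of $\tilde x$ at 0 is a polynomial of degree at most $1+j\kappa$ in $\hat x$ and of degree $j$ in the coefficients of $f$.

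*Correction.* Choose $N=O(p_0)$ so that both bounds in (14) are at most $\delta$. Suppose we have a polynomial $y$ whose error $e=\sup_{[0,1]}|y-x|$ is at most $1/(12K^2)$. Define
$$\mathrm{res}(z)=\dot z-f(y)-f'(y)(z-y),\qquad\Psi(z)=|z(0)-\hat x|^2+\int_0^1|\mathrm{res}(z)|^2dt .$$
Let $z$ minimize $\Psi$ over real polynomials of degree at most $N$. This is a rational linear least-squares problem of polynomial size, so it can be solved exactly.

Taylor's formula gives $|\mathrm{res}(x)|\le Ke^2$. Comparison with $x^{[N]}$ then yields
$$\sqrt{\Psi(z)}\le Ke^2+3K\delta .$$
The error $q=z-x$ satisfies
$$\dot q=f'(x)q+\big(f'(y)-f'(x)\big)q+\mathrm{res}(z)-\mathrm{res}(x).$$
By (ii) and variation of constants,
$$\sup|q|\le K\Big(\delta+2\sqrt{\Psi(z)}+Ke^2+Ke\sup|q|\Big).$$
As $K^2e\le1/2$, it follows that $\sup|q|\le K^2(6e^2+14\delta)$.

Round the coefficients of $z$ to dyadic numbers, adding an error of at most $\delta$. They have polynomial length, since $z$ has degree at most $N$ and is bounded by $K+1$ on $[0,1]$. The result is a new $y$ with error at most $e/2+15K^2\delta$, which is again at most $1/(12K^2)$. After $p_0$ repetitions the error is at most $31K^2\delta$. $\square$

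PROOF OF THEOREM 1. We run the algorithm with a budget of $n_0$ stages, for $n_0=\ell,2\ell,4\ell,\dots$, until a run reaches $T$.

*Bounds within a stage.* By (6) and Lemma 3, the sector at the start $t_0$ of a stage has radius at least $2H$. Within it, each $|x_i|$ changes by a factor less than 2. Hence $4^{-n_0}\le|x_i|\le4^{n_0}$ during the run and in its sectors.

As long as $D(t_0,t)\le1/\kappa^2$ within the stage, Lemma 1.1 gives $\sigma(t)\le2\sigma(t_0)$, and so $s(t)\le4s(t_0)$. By (6) and continuity,
$$D(t_0,t_0+H)\le2/\lambda<1/\kappa^2. \tag{15}$$

Choose a power of two $K=2^{\mathrm{poly}(n_0)}$ that exceeds all of the following:

- $\lambda T$ and $3\cdot4^{n_0}$;
- a Lipschitz constant of $s$ on the box $[4^{-n_0}/2,\ 2\cdot4^{n_0}]^d$;
- the values of $|x|$, $4^{n_0}|f|$, $\|f'\|$, and $\|f''\|$ on the polydisc of radius $4^{n_0}+2$ about the origin.

*Each step satisfies the hypotheses of Lemma 5.* The first step of a stage has length $h_0\le1/(2K)$. By the local existence theorem, $x$ is holomorphic and within distance 1 of $x(t_0)$ for $|t-t_0|<1/K$. This gives (i). Moreover, $\int\max_i|\dot x_i/x_i|\,dt\le Kh_0\le1$ over this step.

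Any later step has length $h/4$ and starts in $[t_0+h,t_0+7h/4]$, where $h\le H/2$. The disc of radius $h/2$ about its starting point lies in the sector, so (i) holds by Lemma 3. Cauchy's estimate for $\ln(x_i/x_i(t_0))$ gives $\int\max_i|\dot x_i/x_i|\,dt\le\varepsilon$ over the step.

In both cases, Lemma 1.2 and (15) show that $V$ grows by a factor of at most $\exp(2)$ within the step. So $|q|$ grows by a factor of at most $3\cdot4^{n_0}\le K$, which is (ii).

*Cost of a run.* There are $O(n_0\log K)$ steps, and their endpoints are rationals of length $\mathrm{poly}(n_0)$. Each step, followed by rounding of its final value, multiplies the error bound by at most $32K^4$. Thus an initial precision of $p+O(n_0\log^2K)$ bits suffices for all applications of Lemma 5, for computing the numbers $\tilde s$, and for the final accuracy $2^{-p}$. The run takes time polynomial in $n_0$ and $p$.

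*Number of stages.* Write $D=D(0,T)$, and disregard the last stage. Call a stage *relaxing* if $\sigma(t_0+H)<\sigma(t_0)/2$, and *active* otherwise.

Throughout an active stage, Lemma 1.1 and (15) give $\sigma(t)\ge\sigma(t_0+H)/2\ge\sigma(t_0)/4$. Hence $s(t)\ge s(t_0)/8$. By (6), the stage dissipates at least $1/(64\lambda)$. So there are at most $64\lambda D$ active stages.

Suppose that $j$ relaxing stages precede a stage that starts at $t_0$ and is not the last. By Lemma 1.1,
$$\sigma(t_0)\le2^{-j}\sigma(0)\exp(\kappa^2D/8),$$
where $\sigma(0)\le2^{\mathrm{poly}(\ell)}$. On the other hand, (6) and Theorem 2 give
$$\sigma(t_0)\ge\frac{\mu(t_0)}{8\lambda T}\ge\frac{2^{-\ell}\exp(-1-\lambda D)}{8\lambda T}.$$
Thus $j\le\mathrm{poly}(\ell)+O(\lambda D)$. A budget of this order therefore suffices to reach $T$. $\square$

It remains to verify the converse construction.

**LEMMA 6.** *Let $a:[0,\tau^*]\to[3/4,1]$ be continuous. The solution of (8) with initial value (9) satisfies $|\xi|\le1/3$ on $[0,\tau^*]$. Moreover, $|\xi_1(\tau^*)|\ge1/\mathrm{poly}(n)$, and $\xi_1(\tau^*)$ is positive exactly when $w\in L$.*

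PROOF. In the cube, (8) gives
$$\frac14-16|\xi|^2\le\frac{d\ln|\xi|}{d\tau}\le\frac54-16|\xi|^2 .$$
Initially $1/(16\pi)\le|\xi|\le1/8$. Hence $1/(16\pi)\le|\xi|\le1/3$ throughout.

Since $\hat G_0=0$, the coordinate $\xi_0$ stays positive. The ratios $Y_i=\xi_i/\xi_0$ satisfy
$$dY/d\tau=a\eta\,\xi_0^{\kappa_0}G(Y). \tag{16}$$
So $Y(\tau)=y(\theta(\tau))$, where $\theta(0)=0$ and $d\theta/d\tau=a\eta\xi_0^{\kappa_0}$. While $\theta\le\theta^*$, we have
$$\xi_0=\frac{|\xi|}{\sqrt{1+|Y|^2}}\ge\frac1{32\pi^2}.$$
By (9), $\theta(\tau^*)\ge\theta^*$. Thus $\xi_1(\tau^*)$ has the correct sign, and $|\xi_1(\tau^*)|\ge\xi_0(\tau^*)$.

Finally, $\xi_0^{\kappa_0}G(Y)$ is a polynomial in $\xi$, so it is bounded. By (16), $|Y(\tau^*)|\le\pi+O(\tau^*)$. Hence $\xi_0(\tau^*)\ge1/\mathrm{poly}(n)$. $\square$

PROOF OF THEOREM 3. 1. In the network (7) we have $|dx_F/d\tau|\le c_1$, where $c_1$ is $d_0+1$ times the maximum of $Q$ on the cube. Take
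$$\Phi=32c_1\tau^*,\qquad x_F(0)=\tfrac{15}{16}\Phi,\qquad x_W(0)=\tfrac1{16}\Phi .$$
Up to $\tau^*$, the fuel changes by at most $\Phi/32$. Hence $3/4\le a\le1$ and $x_F,x_W\ge1$.

Lemma 6 gives the answer at time $T=\tau^*/\Phi=1/(32c_1)$, and shows that all concentrations are at least $1/3$ until then. By (4),
$$D(0,T)\le3E(x(0))=O(\Phi\log\Phi),$$
which is polynomial in $n$.

2\. Set $a\equiv1$ in (8). The quantities $x_i^\pm$ then obey a fixed polynomial system, and by Lemma 6 they stay in $[1/3,2/3]$. We pass to its Lotka–Volterra form [4]. Let $z_1,z_2,\dots$ be the $x_i^\pm$ together with the finitely many Laurent monomials that occur in their logarithmic derivatives. Then
$$\frac{dz_j}{d\tau}=z_j\sum_kc_{jk}z_k \tag{17}$$
for rational constants $c_{jk}$, and all $z_j$ stay between two positive constants.

Introduce species $Z_j$, $F$, $W$ and the reactions
$$Z_j+Z_k+F\rightleftharpoons2Z_j+Z_k\quad(c_{jk}>0),\qquad Z_j+Z_k+F\rightleftharpoons Z_k+2W\quad(c_{jk}<0),$$
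with both rate constants equal to $|c_{jk}|$. This network is closed and has order three. Start it with the initial values of (17), with $x_W=1$, and with $x_F=\Phi=2^{c_2\tau^*}$ for a large integer constant $c_2$. Again put $\tau=\Phi t$.

Consider the times $\tau\le\tau^*$ up to which the concentrations of the $Z_j$ stay within a factor 2 of the solution of (17), $x_F\in[\Phi/2,2\Phi]$, and $x_W\le\Phi^{1/4}$. During these times $x_F$ and $x_W$ change at rate $O(1)$ in $\tau$, and $x_W$ does not decrease. The $Z_j$ therefore obey (17) up to a perturbation $O((\tau^*)^2/\Phi)$. By Gronwall's inequality, they deviate from its solution by at most $\exp(O(\tau^*))/\Phi$.

For large $c_2$, none of the three conditions can fail by time $\tau^*$, and the deviation is less than a quarter of the gap in Lemma 6. In the time $\tau$, each net flux is $O(1)$ and each affinity is $O(\log\Phi)$, while $\mu$ is bounded below. Hence $D(0,\tau^*/\Phi)=O((\tau^*)^2)$. $\square$

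## 5. TWO EXAMPLES

Consider the reaction $X\rightleftharpoons Y$ with both rate constants $k$, started at $(1+\delta,1-\delta)$, where $0<\delta\le1/2$. The concentration of $X$ is $1+\delta e^{-2kt}$. The total entropy produced is
$$(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)\ge\delta^2,$$
whatever the value of $k$, so slowing the reaction saves nothing. An experimenter who may change the rate constants can do better. Moving the equilibrium in $N$ equal increments, and waiting for relaxation after each, achieves the same displacement at cost $O(\delta^2/N)$. Thus Theorem 2 needs the rate constants to be fixed. It says that no network of bounded order, on a bounded number of species, can take over the experimenter's role at vanishing cost.

For the second example, take any network with $k_r^+=k_r^-$ for all $r$, and any initial state with $E(x(0))\le1/7$, where $x^*=(1,\dots,1)$. Since $x\ln x-x+1>1/7$ for $0<x\le1/2$, all concentrations remain above $1/2$. Hence $D(0,T)\le2/7$ for every $T$. The network may be nonlinear, its rate constants may range over exponentially different scales, and $T$ may be exponentially large. Theorem 1 still computes its trajectory to polynomially many digits in polynomial time.

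## 6. CONCLUSIONS AND OPEN PROBLEMS

We have proved that, for reversible mass-action systems with constant rate coefficients, entropy production per molecule of the scarcest species is polynomially equivalent to Turing machine time. For closed networks this measure is the normalized decrease of the Liapunov function. Its definition involves no clock and no discretization, so it is a complexity measure of the kind requested in [17].

Several quantitative questions remain. We have not optimized the polynomials, and it would be interesting to know whether the dependence on $D$ in Theorem 1 can be made nearly linear. We also do not know whether a single closed *bimolecular* network with a polynomial stock of fuel can be universal.

The normalization (3) charges heavily for species present only in traces. Can it be weakened so that short-lived intermediates are discounted? Finally, our upper bound concerns the deterministic equations, whereas systems with single copies of some molecules can compute far more economically [1, 19]. A challenge for further research is to find where, as the copy numbers grow, the one behavior gives way to the other.
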